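# The Optimal Rate of Single-Tap Gradient Adaptive Filters under High-Pass Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging enables an adaptive filter that uses only stochastic gradients to match least squares on the scale $n^{-1/2}$. This work determines how far such filters can be improved when the gradient noise is high-pass. The model has one tap and i.i.d. regressors whose squares have a density of bounded variation on a compact subset of $(0,\infty)$. The gradient noise is Gaussian and independent of the regressors. Its spectral density vanishes for $|\omega|<\omega_0$ and is bounded away from zero and infinity elsewhere. Tapered least squares then converges exponentially, whereas the best error of any algorithm that sees one gradient per sample is
$$\exp\Big\{-(1+o(1))\sqrt{\pi\tan(\omega_0/2)\,n\log n}\Big\}.$$
For the root mean square error of linear algorithms with known input power, the best exponent is smaller by exactly the factor $\sqrt2$. Separations from least squares are also proved for certain moving average noises of growing or infinite order.

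**Keywords.** adaptive filtering, averaging, lower bound, high-pass noise, optimal rate.

**Mathematics subject classification.** 93E11, 93E35, 62L20, 60G35.

## 1 Introduction

This work concerns the fastest possible convergence of gradient-type adaptive filters when the noise has little or no power at low frequencies. The main result is a lower bound for all such algorithms, together with constructions showing that its constant is sharp.

Let $\{(\varphi_n,y_n)\}$ be stationary, let $R=E\varphi_n\varphi_n'>0$, and let $\theta$ solve $R\theta=E\varphi_ny_n$. For an iterate $\theta_n$, the observed gradient and the gradient noise are
$$g_n=\varphi_n(y_n-\varphi_n'\theta_n),\qquad \xi_n=\varphi_n(y_n-\varphi_n'\theta).$$
With $\bar\theta_n=n^{-1}\sum_{i\le n}\theta_i$ and $1/2<\gamma<1$, Yin [1] considered
$$\text{Algorithm I: }\ \theta_{n+1}=\theta_n+n^{-\gamma}g_n,\qquad \text{Algorithm II: }\ \theta_{n+1}=\bar\theta_n+n^{-\gamma}\sum_{i\le n}g_i. \tag{1.1}$$
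For moving average signals, Theorem 4.4 of [1] gives Algorithm II the normal limit of least squares, with covariance $R^{-1}\Sigma_0R^{-1}$. Here $\Sigma_0$ is the long-run covariance of $\{\xi_n\}$. The conclusion drawn there is that the algorithm has the optimal rate of convergence.

A moving average can have $\Sigma_0=0$, and then this limit does not identify the rate. One may ask whether better averaging, or any other use of the gradients, still keeps up with the best least squares procedures. We show that in general it does not.

We use the single-tap Gaussian model stated precisely in Section 4.1. Suppose that the noise occupies the band $\omega_0\le|\omega|\le\pi$, and put
$$\kappa=\kappa(\omega_0)=\frac1\pi\cot\frac{\omega_0}2,\qquad L_n=\sqrt{\frac{n\log n}{\kappa}}. \tag{1.2}$$
Proposition 4.1 and Theorem 4.8 give the following picture.

| Procedure | Error after $n$ steps |
|---|---|
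| Algorithms I and II | not $o(n^{-1-\gamma})$ in probability |
| Best linear gradient algorithm, $R$ known | $e^{-(1+o(1))L_n/\sqrt2}$ in root mean square |
| Best gradient algorithm | $e^{-(1+o(1))L_n}$ at any fixed confidence |
| Tapered least squares | $O(e^{-cn})$ in root mean square |

The lower bounds hold on average over $\theta\in[0,1]$. They allow unlimited memory and knowledge of the horizon and of the noise law. The upper bounds hold for every $\theta\in[0,1]$, and the gradient algorithms attaining them do not use the horizon.

Theorem 4.9 treats noise without a spectral gap. For certain moving averages of order $m$ that satisfy the assumptions of [1], the accuracy $e^{-m/17}$ costs $O(m)$ samples with tapered least squares, and order $m^2/\log m$ samples with the best gradient algorithm. If the spectral density behaves like $\exp(-|\omega|^{-a})$, the best exponent for gradient algorithms has order $(n\log n)^{a/(2a+1)}$, while least squares attains order $n^{a/(a+1)}$.

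Section 2 reviews earlier work and explains the mechanism. Section 3 defines the algorithms, Section 4 contains the results and proofs, and Section 5 discusses their scope.

## 2 Asymptotic optimality beyond the central limit theorem

Averaging of iterates is due to Polyak and Ruppert; see [2]. Averaging of both iterates and observations is due to Bather [3]; see also [4]. Later work shows that single-pass gradient methods match the empirical risk minimizer nonasymptotically [5], [6], and gives lower bounds for the normal approximation of averaged iterates [7]. All of this concerns the scale $n^{-1/2}$.

Faster polynomial rates are known for particular noises with zero long-run variance. Examples are random reshuffling [8] and sinusoidal probing, for which Lauand and Meyn [9] obtain mean square error $O(n^{-4+\delta})$.

When there is no feedback, the benefit of tapering is classical. Adenstedt [10] found the best linear estimate of a mean when the spectrum has a zero of finite order. Exponential suppression of a frequency band goes back to Dolph [11], and the cascades of arithmetic means used below are standard in decimation filters [12]. Our least squares benchmark is a direct application of these ideas. We know of no earlier determination of the optimal rate when such noise must be removed inside the feedback loop of a gradient algorithm.

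The following heuristic explains (1.2). Suppose the current error is $e^{-\ell}$. To make progress, the noise must be attenuated by the same factor. A causal filter of bounded gain that does this delays the signal by at least $\kappa\ell$ steps. A filter of very large gain is of no use, because it amplifies the white fluctuation $(\varphi_i^2-R)(\theta_i-\theta)$ in the earlier gradients. Thus high-pass noise acts as a delay proportional to the number of correct digits.

During one such delay, averaging reduces the error by a factor of about $\sqrt\ell$, and a search over about $\ell$ trial points reduces it by a factor of about $\ell$. Summing the delays gives the two exponents.

The relation between attenuation and delay is Bode's [13], and our version of it is an instance of the two-constants argument for harmonic measure [14]. Search with a prescribed delay was studied in [15]. The main step here is to prove that nonlinear, adaptive algorithms are also subject to the delay.

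## 3 Two classes of algorithms

From now on $\theta$ is scalar. A *gradient algorithm* chooses its iterate $\theta_n$ and its reported estimate $\hat\theta_n$ as measurable functions of $g_1,\dots,g_{n-1}$ and an independent random seed. It is *linear* if these functions are affine in the gradients, with nonrandom coefficients. Algorithms I and II are linear, and so are their variants with other deterministic gains, weights or momentum.

We give one algorithm in each class. Both use a family of weighted averages indexed by a level $\ell$. A quantity is called *negligible* if it is $O(\ell^{-p})$ for every $p$ as $\ell\to\infty$.

**Definition 3.1.** Let $\alpha\ge1$, $\mu>0$ and $0<\nu\le1$. A *taper family of type* $(\alpha,\mu,\nu)$ assigns to every large $\ell$ real weights $w_0,\dots,w_N$ with sum one, and integers $0\le\rho\le\tau\le N-\rho$, such that:

- (T1) $N=O(\ell^\alpha)$, $\tau\le\mu\ell^\alpha$ and $\rho=O(\ell^{\alpha-\nu})$.
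- (T2) $\sum_s|w_s-k_s|$ is negligible for some probability vector $(k_s)$ carried by $|s-\tau|\le\rho$.
- (T3) $e^{2\ell}\operatorname{Var}(\sum_sw_s\xi_{t-s})$ is negligible.

The algorithms run in stages $j=0,1,\dots$. Stage $j$ uses the taper of level $\ell_j$, where $\ell_0$ is a large constant. Write $\Delta_j=e^{\ell_0-\ell_j}$. Stage 0 is preceded by an idle period with $\theta_i=\hat\theta_i=0$, long enough for the averages below to involve only positive times.

### 3.1 Algorithm III: tapered averaging of iterates and observations

Let $\alpha=1$ and fix $0<b<1$. Put
$$\ell_{j+1}=\ell_j+\tfrac b2\log\ell_j,\qquad M_j=\lceil\ell_j/\log\ell_j\rceil .$$
Let $\bar w$ be the convolution of $w$ with the uniform distribution on $\{0,\dots,M_j-1\}$. Stage $j$ lasts $\lceil\mu\ell_j\rceil+\rho+M_j$ steps, during which $\theta_i=\hat\theta_i=x_j$, with $x_0=0$. At its last step $t$, set
$$x_{j+1}=\sum_s\bar w_s\theta_{t-s}+\frac1R\sum_s\bar w_sg_{t-s}. \tag{3.1}$$
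This linear algorithm has the form of Algorithm II, with tapered averages in place of arithmetic ones.

### 3.2 Algorithm IV: search with averaged observations

Fix $0<b<\nu$. Put $D_j=\lfloor\ell_j^{\,b}\rfloor$ and $\ell_{j+1}=\ell_j+\log D_j$. Stage $j$ starts with an interval $I_j$ of length $\Delta_j$, where $I_0=[0,1]$, and reports its midpoint.

1. Place $3D_j+1$ equally spaced points in $I_j$, including the endpoints. Their spacing is $d_j=\Delta_{j+1}/3$.
2. Use each point as the iterate for $2\rho+1$ consecutive steps. Then use the left endpoint for $\lceil\mu\ell_j^\alpha\rceil$ steps.
3. For the point $x$ whose run is centered at time $t$, compute $Y(x)=\sum_sw_sg_{t+\tau-s}$.
4. Let $x^*$ be the largest point with $Y(x)>0$, or the left endpoint if there is none. Set $I_{j+1}=[x^*-d_j,\,x^*+2d_j]$.

## 4 Rates of convergence

Section 4.1 gives the assumptions and benchmarks. Sections 4.2 and 4.3 prove the upper bounds, and Sections 4.4 and 4.5 prove the lower bounds. They are combined in Section 4.6. The letter $K$ denotes a constant that may change from line to line.

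### 4.1 Assumptions and benchmarks

The first assumption is in force throughout.

**(H1)** The $\varphi_n$ are i.i.d., and $A_n=\varphi_n^2$ has a density of bounded variation supported in $[A_-,A_+]\subset(0,\infty)$. The sequence $\{\xi_n\}$ is centered, stationary, Gaussian, nonzero and independent of $\{\varphi_n\}$, with
$$E\xi_0\xi_k=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\omega}f(\omega)\,d\omega,\qquad 0\le f\le1 .$$
The observed signal is $y_n=\varphi_n\theta+\xi_n/\varphi_n$, where $\theta\in[0,1]$ is unknown.

Two kinds of spectral density will be considered. Write $\Lambda(\omega_0)=\{\omega_0\le|\omega|\le\pi\}$.

**(H2)** For some $\omega_0\in(0,\pi)$ and $f_0>0$, we have $f\ge f_0$ on $\Lambda(\omega_0)$ and $f=0$ elsewhere.

**(H3)** For some $a,c,C>0$, we have $\exp(-C|\omega|^{-a})\le f(\omega)\le\exp(-c|\omega|^{-a})$.

Under (H1), the signals have all moments, $\theta$ solves the Wiener–Hopf equation, and
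$$g_n=\xi_n-A_n(\theta_n-\theta). \tag{4.1}$$
This defines a law $P_\theta$ for every real $\theta$. Both $A_1$ and $\log A_1$ have densities of bounded variation. Hence the total variation distances between the corresponding laws satisfy
$$d_{TV}(A_1,A_1+z)\le K|z|,\qquad d_{TV}(A_1,(1+z)A_1)\le K|z|. \tag{4.2}$$

**Proposition 4.1.** *(i) For Algorithms I and II, $n^{1+\gamma}(\bar\theta_n-\theta)$ does not tend to zero in probability.*

*(ii) Let $k\ge1$ be an integer, and suppose that $f\le e^{-2k}$ for $|\omega|<\omega_1\le\pi$. Put $B=\lceil e\pi/\omega_1\rceil$ and define weights by*
$$W(z)=\sum_sw_sz^s=\Big(\frac{1+z+\dots+z^{B-1}}B\Big)^k. \tag{4.3}$$
*Then $\operatorname{Var}(\sum_sw_s\xi_{n-s})\le e^{-2k}$. For $n\ge kB$, the tapered least squares estimate*
$$\theta_n^{LS}=\frac{\sum_sw_s\varphi_{n-s}y_{n-s}}{\sum_sw_s\varphi_{n-s}^2}$$
*has root mean square error at most $e^{-k}/A_-$.*

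Proof: (i) Suppose otherwise. Since $\theta_n=n\bar\theta_n-(n-1)\bar\theta_{n-1}$, we get $n^\gamma(\theta_n-\theta)\to0$ in probability. Either recursion in (1.1) then gives $g_n\to0$ in probability. This contradicts (4.1).

(ii) On the unit circle $|W|\le1$, and on $\Lambda(\omega_1)$ we have $|W(e^{i\omega})|\le(\pi/(B|\omega|))^k\le e^{-k}$. Thus $|W|^2f\le e^{-2k}$ everywhere. The estimation error is $\sum_sw_s\xi_{n-s}/\sum_sw_sA_{n-s}$, and the denominator is at least $A_-$. □

In particular, for some $c_1>0$, least squares has error $O(e^{-c_1n})$ under (H2). Under (H3), the choice $\omega_1=(c/(2k))^{1/a}$ gives $kB=O(k^{1+1/a})$, and hence error $O(\exp(-c_1n^{a/(a+1)}))$.

### 4.2 Tapers with small delay

**Lemma 4.2.** *(i) Under (H2), there is a taper family of type $(1,\kappa+\varepsilon,1-2\varepsilon)$ for every $\varepsilon\in(0,1/4]$. Its polynomials $W(z)=\sum_sw_sz^s$ depend only on $\omega_0$, $\varepsilon$ and $\ell$, and*
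$$e^\ell\sup_{\omega\in\Lambda(\omega_0)}|W(e^{i\omega})|\ \text{ is negligible}. \tag{4.4}$$

*(ii) Under (H3), there is a taper family of type $(1+1/a,\mu,1/3)$ for some $\mu$.*

Proof: For (ii), use (4.3) with $k=\lceil2\ell\rceil$ and $\omega_1=(c/(2k))^{1/a}$. The weights are the law of a sum of $k$ independent uniform variables on $\{0,\dots,B-1\}$. Take $\tau=\lfloor k(B-1)/2\rfloor$ and $\rho=\lceil Bk^{2/3}\rceil$. Then (T1) is immediate, (T2) follows from Hoeffding's inequality, and (T3) follows from Proposition 4.1.

For (i), note that $(2\pi)^{-1}\int_{\Lambda(\omega_0)}(1-\cos\omega)^{-1}d\omega=\kappa$. Fix an integer $p\ge1/\varepsilon$. There is an even trigonometric polynomial $u\ge0$ such that $u>1$ on $\Lambda(\omega_0)$, $u(\omega)=O(\omega^{2p})$, and
$$\mu_0:=\frac1{2\pi}\int_{-\pi}^\pi\frac{u(\omega)}{1-\cos\omega}\,d\omega<\kappa+\varepsilon .$$
Indeed, take a continuous even $u_0$ with these properties that vanishes near 0. Approximate $u_0/(1-\cos\omega)^p$ uniformly from above by an even trigonometric polynomial, and multiply by $(1-\cos\omega)^p$.

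Write $u=\sum_{j\ge0}c_j\cos j\omega$ and $H(z)=\sum_jc_jz^j$. Then $\operatorname{Re}H(e^{i\omega})=u(\omega)$ and $H(1)=0$. The mean of $(1-\cos j\omega)/(1-\cos\omega)$ over the circle is $j$, so $H'(1)=-\mu_0$. The filter $e^{-\ell H}$ thus has the required attenuation, and its delay at frequency zero is $\mu_0\ell$. It remains to truncate it and to concentrate its weights.

Let $\chi$ be smooth, even and supported in $[-1,1]$, with $\chi(0)=1$ and a nonnegative Fourier transform. Put
$$F(\omega)=\ell H(e^{i\omega})+i\lceil\mu_0\ell\rceil\omega,\qquad Q(\omega)=\chi(\ell^\varepsilon\omega)e^{F(\omega)}\quad(|\omega|\le\pi).$$
On the support of $Q$ we have $\operatorname{Re}F=O(1)$, $F'=O(\ell^{1-\varepsilon})$, and $F^{(j)}=O(\ell)$ for $j\ge2$. Hence $Q^{(j)}=O(\ell^{j(1-\varepsilon)})$ for every $j\ge0$. The Fourier coefficients $q_s$ of $Q$ are real, and they are $O((\ell^{1-\varepsilon}/|s|)^j)$ for every $j$. With $M=\lceil\ell^{1-\varepsilon/2}\rceil$, the sum $Q_M(z)=\sum_{|s|\le M}q_sz^s$ therefore differs from $Q$ negligibly, uniformly on the circle.

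By Cauchy's estimate on $|z|=2$, for a large constant $K_1$ the Taylor polynomial $P$ of $e^{-\ell H}$ of degree $\lfloor K_1\ell\rfloor$ has error at most $e^{-2\ell}$ on the circle. Set
$$W(z)=z^MQ_M(z)P(z),\qquad\tau=M+\lceil\mu_0\ell\rceil,\qquad\rho=\lceil\ell^{2\varepsilon}\rceil .$$
Then (T1) holds. Since $Q_M$ is bounded and $\min_{\Lambda(\omega_0)}u>1$, we obtain (4.4), and hence (T3).

Finally, $|e^{-\ell H}|\le1$ on the circle, so $W(e^{i\omega})-e^{i\tau\omega}\chi(\ell^\varepsilon\omega)$ is uniformly negligible. The Fourier coefficients of $\chi(\ell^\varepsilon\omega)$ are nonnegative, sum to one, and have negligible mass outside $[-\rho,\rho]$. As $W$ has $O(\ell)$ coefficients, (T2) follows. Dividing by $W(1)$, which differs negligibly from one, completes the construction. □

### 4.3 Convergence of Algorithms III and IV

**Proposition 4.3.** *Let a taper family be given, let $\delta>0$, and let $\ell_0$ be sufficiently large. Denote by $j(n)$ the stage containing time $n$. The following hold for every $\theta\in[0,1]$.*

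*(i) For Algorithm III, $E_\theta(x_j-\theta)^2\le\Delta_j^2$ for all $j$, and $\ell_{j(n)}\sim(bn\log n/(2\mu))^{1/2}$.*

*(ii) For Algorithm IV, $P_\theta(\theta\in I_j\text{ for all }j)\ge1-\delta$, and $\ell_{j(n)}\sim(bn\log n/\mu)^{1/(\alpha+1)}$.*

Proof: In both algorithms, the length of stage $j$ is at least $\mu\ell_j^\alpha$ and is asymptotic to this number. Also $\ell_{j+1}-\ell_j\sim b'\log\ell_j$, where $b'=b/2$ in (i) and $b'=b$ in (ii). Summation gives, with $j=j(n)$,
$$n\sim\frac{\mu\ell_j^{\alpha+1}}{b'(\alpha+1)\log\ell_j}.$$
Since $\log n\sim(\alpha+1)\log\ell_j$, the two asymptotic formulas follow.

For large $\ell_0$ we have $1\le\ell_{j+1}-\ell_j\le\log\ell_j$. An average formed in stage $j$ has length $O(\ell_j^\alpha)$. It therefore reaches back at most $K_0$ stages, where $K_0$ does not depend on $\ell_0$. In particular, a finite idle period suffices. Moreover,
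$$\Delta_{\max(j-K_0,0)}\le\ell_j^{K_0}\Delta_j. \tag{4.5}$$

(i) By (3.1) and (4.1),
$$R(x_{j+1}-\theta)=\sum_s\bar w_s\xi_{t-s}-\sum_s\bar w_s(A_{t-s}-R)(\theta_{t-s}-\theta).$$
The terms of the second sum are orthogonal to one another and to the first sum. Convolution with a probability vector preserves (T3). By (T2), up to an error of negligible $\ell^1$ norm, $\bar w$ is a probability vector with entries at most $1/M_j$ whose lags fall within stage $j$.

If the claim holds through stage $j$, it follows from (4.5) that
$$E_\theta(x_{j+1}-\theta)^2\le K\Delta_j^2/M_j\le\ell_j^{-b}\Delta_j^2=\Delta_{j+1}^2 .$$

(ii) Suppose that $\theta\in I_0,\dots,I_j$. For the grid point $x$,
$$Y(x)=\sum_sw_s\xi_{t+\tau-s}+(\theta-x)\sum_sk_sA_{t+\tau-s}+\text{remainder}.$$
By (T2) and (4.5), the remainder is $\Delta_j$ times a negligible quantity. Its modulus is thus less than $A_-d_j/2$.

Since $d_j\ge e^{-\ell_j}/(3\ell_j)$, (T3) and Chebyshev's inequality show that the first sum exceeds $A_-d_j/2$ in modulus with negligible probability. The times involved are nonrandom. The union of these exceptional events over all grid points and stages has probability at most $K\sum_j\ell_j^{-2}\le\delta$.

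Outside this union, $Y(x)$ has the sign of $\theta-x$ whenever $|\theta-x|\ge d_j$. Hence $\theta-2d_j<x^*<\theta+d_j$, and $\theta\in I_{j+1}$. □

### 4.4 A delay inequality

In this subsection and the next, fix $\varepsilon\in(0,1/4]$, $\sigma\in(0,1]$ and $\kappa_0>0$. Besides (H1), we assume only that
$$f\ge e^{-2h}\ \text{ on }\Lambda(\omega_0),\qquad h\ge0,\qquad\kappa_0\le\kappa=\kappa(\omega_0)\le n. \tag{4.6}$$
Here $f$, $h$ and $\omega_0$ may depend on $n$. The constants, and the meaning of "large $n$", depend only on $\varepsilon$, $\sigma$, $\kappa_0$ and the law of $A_1$.

Call a level $\ell$ and an integer $\tau$ *admissible* if
$$\ell\ge h+\log^2n,\qquad1\le\tau\le\min\{(1-\varepsilon)\kappa(\ell-h),\ n^\sigma\}.$$

**Lemma 4.4.** *Let $n$ be large, $(\ell,\tau)$ admissible, and $s\ge1$. Put $t=s+\tau-1$, and let $\Gamma$ be the covariance matrix of $(\xi_1,\dots,\xi_t)$. Then for all $w\in\mathbb R^t$,*
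$$\sum_{i=s}^tw_i^2\le n^{-8}\Big(\sum_{i<s}w_i^2+e^{2\ell}w'\Gamma w\Big). \tag{4.7}$$
*Consequently, every $v\in\mathbb R^t$ supported on $\{s,\dots,t\}$ can be written as*
$$v=z+\Gamma^{1/2}d,\qquad|z|\le n^{-4}|v|,\qquad|d|\le n^{-4}e^\ell|v|, \tag{4.8}$$
*with $z$ supported on $\{1,\dots,s-1\}$.*

Proof: Assume $w\neq0$, and let $W(\zeta)=\sum_iw_i\zeta^{t-i}$ and $u=\ell-h$. Put $\lambda=\lambda_0/(1+\kappa)$, where $\lambda_0\le1$ will depend only on $\varepsilon$.

The Poisson kernel decreases with angular distance. So among the points with $|\zeta|=e^{-\lambda}$, the harmonic measure of the arc $\Lambda(\omega_0)$ is smallest at $\zeta=e^{-\lambda}$. Its value there is
$$\frac2\pi\arctan\Big(\pi\kappa\tanh\frac\lambda2\Big)\ge(1-\varepsilon/2)\kappa\lambda,$$
provided $\lambda_0$ is small, because both $\lambda$ and $\kappa\lambda$ are at most $\lambda_0$.

Let $V=e^{2u}$ on this arc and $V=1$ on the rest of the circle. Subharmonicity of $\log|W|$, followed by Jensen's inequality, gives for $|\zeta|=e^{-\lambda}$
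$$|W(\zeta)|^2e^{(2-\varepsilon)\kappa\lambda u}\le\int P_\zeta|W|^2V\,\frac{d\omega}{2\pi}\le\frac4\lambda\big(|w|^2+e^{2\ell}w'\Gamma w\big).$$
Here $P_\zeta\le4/\lambda$ is the Poisson kernel, and the last step uses (4.6).

Parseval's identity on the circle of radius $e^{-\lambda}$ now yields
$$\sum_{i=s}^tw_i^2\le e^{2\lambda\tau}\max_{|\zeta|=e^{-\lambda}}|W(\zeta)|^2\le\frac4\lambda e^{-\varepsilon\kappa\lambda u}\big(|w|^2+e^{2\ell}w'\Gamma w\big).$$
The product $\kappa\lambda$ is bounded below, $1/\lambda\le Kn$, and $u\ge\log^2n$. The factor in front is therefore at most $n^{-8}/2$ for large $n$. Absorbing the terms with $i\ge s$ into the left side proves (4.7).

By (4.7), the linear functional $((w_i)_{i<s},\,e^\ell\Gamma^{1/2}w)\mapsto w'v$ is well defined and has norm at most $n^{-4}|v|$. Representing it as an inner product gives (4.8). □

### 4.5 Lower bounds

Consider any gradient algorithm. By conditioning on its seed, we may take it to be deterministic. Its progress is measured by
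$$\Phi_t(\theta)=\sum_{i\le t}\Big(\frac1{|\theta_i-\theta|}+\frac1{|\hat\theta_i-\theta|}\Big),\qquad T_\theta(\ell)=\min\{t:\Phi_t(\theta)>e^\ell\},$$
where $1/0=\infty$. These are functions of the record $g=(g_1,g_2,\dots)$. The event $\{T_\theta(\ell)=s\}$ is determined by $g_1,\dots,g_{s-1}$.

The next lemma says that nearby parameters remain indistinguishable for $\tau$ steps after $T_\theta(\ell)$.

**Lemma 4.5.** *Let $n$ be large and $(\ell,\tau)$ admissible. Let $\mathcal B=\bigcup_{s\le n}\mathcal B_s$, where $\mathcal B_s\subset\{T_\theta(\ell)=s\}$ is determined by $g_1,\dots,g_{s+\tau-1}$. If $|\theta'-\theta|\le n^{-\varepsilon}e^{-\ell}$, then*
$$|P_\theta(\mathcal B)-P_{\theta'}(\mathcal B)|\le Kn^{-\varepsilon}.$$

Proof: Write $T=T_\theta(\ell)$. Let $\tilde P$ be the law of the run in which (4.1) uses $\theta$ for $i<T$ and $\theta'$ for $i\ge T$.

First compare $\tilde P$ with $P_{\theta'}$. Condition on $\{\xi_i\}$ and couple the two runs maximally, one step at a time. Suppose their histories agree and $i<T$. By (4.2), the next gradients differ with probability at most $K|\theta'-\theta|/|\theta_i-\theta|$. From time $T$ on, the transition laws are identical. Since $\Phi_{T-1}(\theta)\le e^\ell$,
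$$|\tilde P(\mathcal B)-P_{\theta'}(\mathcal B)|\le K|\theta'-\theta|e^\ell\le Kn^{-\varepsilon}.$$

Next compare $\tilde P$ with $P_\theta$. Fix $s\le n$. The probability $\tilde P(\mathcal B_s)$ is unchanged if the parameter is switched at the fixed time $s$. In that run,
$$g_i=\xi_i+v_i-A_i(\theta_i-\theta),\qquad v_i=(\theta'-\theta)A_i\mathbf 1_{\{i\ge s\}},\qquad i\le s+\tau-1 .$$
Condition on $A_s,\dots,A_{s+\tau-1}$. Then $v$ is a fixed vector, whatever iterates the algorithm chooses, and $|v|\le K\sqrt n\,e^{-\ell}$. Decompose it as in (4.8).

Removing the shift $\Gamma^{1/2}d$ from the Gaussian noise changes any probability by at most $|d|\le Kn^{-7/2}$. It remains to compare the runs with noises $\xi+z$ and $\xi$.

Condition also on $\xi$, and couple these two runs step by step for $i<s$. If their common history has $|\theta_i-\theta|<e^{-\ell}$ for some $i<s$, neither run belongs to $\mathcal B_s$. Otherwise, by (4.2), the coupling fails at step $i$ with probability at most $Ke^\ell|z_i|$. If the runs agree before time $s$, they also agree afterwards. The probabilities of $\mathcal B_s$ therefore differ by at most $Ke^\ell\sqrt n\,|z|\le Kn^{-3}$.

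Summing over $s\le n$ gives $|\tilde P(\mathcal B)-P_\theta(\mathcal B)|\le Kn^{-2}$. □

**Lemma 4.6.** *Let $n$ be large and $(\ell,\tau)$ admissible. Put $G=(\sigma+3\varepsilon)\log n$ and*
$$\mathcal B(\theta)=\{T_\theta(\ell)\le n,\ \ T_\theta(\ell+G)\le T_\theta(\ell)+\tau\}.$$
*Then $\int_0^1P_\theta(\mathcal B(\theta))\,d\theta\le Kn^{-\varepsilon}$.*

Proof: Put $\delta=n^{-\varepsilon}\le1/4$ and $\eta=\delta e^{-\ell}$. We first show that, for every record $g$ and every interval $I$ of length $2\eta$,
$$\operatorname{Leb}\{\theta\in I:g\in\mathcal B(\theta)\}\le2\delta|I|. \tag{4.9}$$

Suppose the set is nonempty, and choose $\theta^*$ in it for which $s=T_{\theta^*}(\ell)$ is largest. All the points $\theta_i,\hat\theta_i$ with $i<s$ are at distance at least $e^{-\ell}\ge4\eta$ from $\theta^*$. Hence $\Phi_{s-1}\le2e^\ell$ throughout $I$. Every $\theta$ in the set therefore satisfies
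$$e^{\ell+G}<\Phi_{s+\tau}(\theta)\le2e^\ell+\sum_{k=1}^p\frac1{|x_k-\theta|}, \tag{4.10}$$
where $p=2(\tau+1)$ and the $x_k$ are the points $\theta_i,\hat\theta_i$ with $s\le i\le s+\tau$.

Remove from $I$ the points within $\eta\delta/p$ of some $x_k$. This removes a fraction at most $\delta$ of $I$. The integral of the last sum in (4.10) over the rest is at most $2p\log(1+p/\delta)$. By Markov's inequality, outside a further fraction $\delta$ this sum is at most
$$e^\ell p\,\delta^{-2}\log(1+p/\delta)\le Ke^\ell n^{\sigma+2\varepsilon}\log n .$$
For large $n$ this is incompatible with (4.10), which proves (4.9).

Now average Lemma 4.5 over $\theta'\in[\theta-\eta,\theta+\eta]$ and apply Fubini's theorem:
$$\int_0^1P_\theta(\mathcal B(\theta))\,d\theta\le K\delta+\int_{-1}^2E_{\theta'}\frac{\operatorname{Leb}\{\theta:|\theta-\theta'|\le\eta,\ g\in\mathcal B(\theta)\}}{2\eta}\,d\theta' .$$
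By (4.9), the last integral is at most $6\delta$. □

**Proposition 4.7.** *Assume (4.6). Let $n$ be large, $U\ge\log^3n$ and $\kappa U\le n^\sigma$.*

*(i) If $(1-2\varepsilon)\kappa U^2\ge2(\sigma+3\varepsilon)n\log n$, every gradient algorithm satisfies*
$$\int_0^1P_\theta\Big(\min_{i\le n}|\hat\theta_i-\theta|<e^{-h-U}\Big)d\theta\le Kn^{-\varepsilon}.$$

*(ii) If $(1-2\varepsilon)\kappa U^2\ge(\sigma+3\varepsilon)n\log n$, every linear algorithm satisfies*
$$\int_0^1E_\theta(\hat\theta_n-\theta)^2\,d\theta\ge e^{-2(h+U)}.$$

Proof: Take $G=(\sigma+3\varepsilon)\log n$ in (i), and half this value in (ii). For the integers $j$ with $\log^2n\le jG\le U-G$, set
$$\ell^{(j)}=h+jG,\qquad\tau_j=\lfloor(1-\varepsilon)\kappa jG\rfloor .$$
These pairs are admissible. In both cases, for large $n$,
$$\sum_j\tau_j=(1-\varepsilon+o(1))\frac{\kappa U^2}{2G}\ge(1+\varepsilon/2)n. \tag{4.11}$$

(i) Let $\mathcal B_j(\theta)$ be the event of Lemma 4.6 for $(\ell^{(j)},\tau_j)$. The event in the statement implies $T_\theta(h+U)\le n$. Summing the successive passage times then gives $n\ge\sum_j\tau_j(1-\mathbf 1_{\mathcal B_j(\theta)})$. By (4.11),
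$$\sum_j\tau_j\mathbf 1_{\mathcal B_j(\theta)}\ge\frac\varepsilon3\sum_j\tau_j .$$
Lemma 4.6 and Markov's inequality prove (i).

(ii) Let $\theta$ be uniform on $[0,1]$, and put $m_i=E(\theta_i-\theta)^2$ and $\hat m_i=E(\hat\theta_i-\theta)^2$. Define
$$Z_i=\theta_i+\frac{g_i}R=\theta+\frac{\xi_i-(A_i-R)(\theta_i-\theta)}R .$$
By induction, any affine function $x$ of $g_1,\dots,g_t$ has the form $x=c_0+\sum_{i\le t}w_iZ_i$ with nonrandom coefficients. Orthogonality gives
$$E(x-\theta)^2\ge\frac1{12}\Big(1-\sum_iw_i\Big)^2+\frac1{R^2}\Big(w'\Gamma w+\operatorname{Var}(A_1)\sum_iw_i^2m_i\Big). \tag{4.12}$$

Let $\Psi_t=\sum_{i\le t}(1/m_i+1/\hat m_i)$ and $T(\ell)=\min\{t:\Psi_t>e^{2\ell}\}$. Take $(\ell,\tau)$ admissible with $s=T(\ell)<\infty$, and let $t=s+\tau-1$. Since $\Psi_{s-1}\le e^{2\ell}$, both $(\sum_{i<s}w_i)^2$ and $\sum_{i<s}w_i^2$ are at most $e^{2\ell}\sum_{i<s}w_i^2m_i$. Hence (4.7) and (4.12) give
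$$1\le\Big|1-\sum_iw_i\Big|+\Big|\sum_{i<s}w_i\Big|+\Big(\tau\sum_{i=s}^tw_i^2\Big)^{1/2}\le Ke^\ell\big(E(x-\theta)^2\big)^{1/2}.$$
This applies to $x=\theta_i$ and $x=\hat\theta_i$ for $s\le i\le s+\tau$. Thus $\Psi_{s+\tau}\le K\tau e^{2\ell}\le e^{2(\ell+G)}$, that is, $T(\ell+G)>T(\ell)+\tau$.

By (4.11), $T(h+U)>n$. Hence $1/\hat m_n\le e^{2(h+U)}$. □

### 4.6 Optimal rates

**Theorem 4.8.** *Assume (H1) and (H2), let $L_n=\sqrt{\pi\tan(\omega_0/2)\,n\log n}$, and let $\varepsilon,\delta\in(0,1)$. There are $c_2>0$ and $n_0$ with the following properties.*

*(a) For $n\ge n_0$, every gradient algorithm satisfies*
$$\int_0^1P_\theta\Big(\min_{i\le n}|\hat\theta_i-\theta|<e^{-(1+\varepsilon)L_n}\Big)d\theta\le n^{-c_2}.$$

*(b) Algorithm IV, with suitable parameters, satisfies for every $\theta\in[0,1]$*
$$P_\theta\big(|\hat\theta_n-\theta|\le e^{-(1-\varepsilon)L_n}\text{ for all }n\ge n_0\big)\ge1-\delta .$$

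*(c) For $n\ge n_0$, every linear algorithm satisfies*
$$\Big(\int_0^1E_\theta(\hat\theta_n-\theta)^2d\theta\Big)^{1/2}\ge e^{-(1+\varepsilon)L_n/\sqrt2}.$$

*(d) Algorithm III, which uses $R$, satisfies with suitable parameters, for every $\theta\in[0,1]$ and $n\ge n_0$,*
$$\big(E_\theta(\hat\theta_n-\theta)^2\big)^{1/2}\le e^{-(1-\varepsilon)L_n/\sqrt2}.$$

*Parts (a) and (c) hold uniformly over all $f$ in (H1) with $f\ge f_0$ on $\Lambda(\omega_0)$.*

Proof: Apply Proposition 4.7 with $h=\frac12\log(1/f_0)$, a small $\varepsilon_1$ in place of $\varepsilon$, and $\sigma=\frac12+\varepsilon_1$. Take $h+U=(1+\varepsilon)L_n$ for (a), and $h+U=(1+\varepsilon)L_n/\sqrt2$ for (c). Since $\kappa L_n^2=n\log n$, its conditions hold for large $n$ once $(1-2\varepsilon_1)(1+\varepsilon)^2>1+8\varepsilon_1$.

For (b) and (d), combine Lemma 4.2(i) with Proposition 4.3, taking $\mu$ close to $\kappa$ and $b$ close to 1. □

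Remark: For a fixed gradient algorithm, apply (a) along $n=\lceil(1+\varepsilon)^k\rceil$ and use the Borel–Cantelli lemma. For almost every $\theta$ this gives
$$\limsup_n\frac{-\log|\hat\theta_n-\theta|}{L_n}\le1\quad\text{w.p.1.}$$

Noise with a spectral gap is perfectly predictable from its infinite past. The separation from least squares does not depend on this feature.

**Theorem 4.9.** *Assume (H1), and let $\delta\in(0,1)$.*

*(a) For each $m\ge1$, let*
$$f_m(\omega)=\sum_{m/2\le k\le m}\binom mk\sin^{2k}(\omega/2)\cos^{2(m-k)}(\omega/2).$$
*With $f=f_m$, the signals satisfy assumptions (A1) and (A2) of [1] with order $m$. As $m\to\infty$:*

- *Tapered least squares has root mean square error $O(e^{-m/16})$ after $m$ samples.*
- *The probability of an error at most $e^{-m/17}$ within $m^2/(2000\log m)$ steps, averaged over $\theta\in[0,1]$, tends to zero uniformly over all gradient algorithms.*
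- *Algorithm IV reaches that error in $O(m^2/\log m)$ steps with probability at least $1-\delta$.*

*(b) Under (H3), put $J_n=(n\log n)^{a/(2a+1)}$. There are $c_3,C_3>0$ and $n_0$ such that, for $n\ge n_0$, every gradient algorithm satisfies*
$$\int_0^1P_\theta\big(|\hat\theta_n-\theta|<e^{-C_3J_n}\big)d\theta\le Kn^{-1/4}.$$
*For each $\theta\in[0,1]$, with probability at least $1-\delta$, Algorithm IV has error at most $e^{-c_3J_n}$ for all $n\ge n_0$. Tapered least squares has root mean square error $O(\exp(-c_3n^{a/(a+1)}))$.*

Proof: (a) The function $f_m$ is a trigonometric polynomial of degree at most $m$ with values in $[0,1]$. By the Fejér–Riesz theorem, $\xi_n$ can be realized as a moving average of order $m$ of Gaussian white noise $\epsilon_n$. Both $\varphi_n^2-R$ and $\varphi_ny_n-R\theta=\theta(A_n-R)+\xi_n$ are then moving averages of the i.i.d. centered vectors $(A_n-R,\epsilon_n)$. All moments are finite, so the assumptions of [1] hold.

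Since $f_m$ is a binomial tail probability, $f_m\ge1/2$ on $\Lambda(\pi/2)$. By Hoeffding's inequality, $f_m\le e^{-m/8}$ for $|\omega|\le\pi/3$. The first claim is Proposition 4.1 with $k=\lfloor m/16\rfloor$ and $B=9$.

For the second, use the uniform form of Theorem 4.8(a) with $\omega_0=\pi/2$, $\varepsilon=0.04$ and $n=\lfloor m^2/(2000\log m)\rfloor$. Then $(1+\varepsilon)L_n\le1.04\,m\sqrt{\pi/1000}<m/17$.

For the third, use the tapers of Lemma 4.2(i) with $\omega_0=\pi/3$. They are bounded on the circle by (T2). By (4.4), they satisfy (T3) for $f_m$, uniformly in $m$, as long as $\ell\le2m/33$. The proof of Proposition 4.3(ii) therefore applies to all stages up to that level. For large $m$, the bound $\Delta_j\le e^{-m/17}$ is reached during these stages, after $O(m^2/\log m)$ steps.

(b) Take $U=(12n\log n)^{a/(2a+1)}$, $\omega_0=U^{-1/a}$ and $h=CU/2$. Then $\kappa\sim(2/\pi)U^{1/a}$. For large $n$, (4.6) holds, $\kappa U\le n$, and $\kappa U^2\ge7n\log n$. Proposition 4.7(i) with $\sigma=1$ and $\varepsilon=1/4$ gives the lower bound. The upper bounds follow from Lemma 4.2(ii), Proposition 4.3(ii) and Proposition 4.1. □

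When $a<1$, $\log f$ is integrable. The noise in (b) is then a one-sided moving average of white noise, of infinite order.

## 5 Further discussions

### 5.1 A few remarks

The lower bounds concern algorithms that see $g_n$ but not $\varphi_n$ separately. Two gradients evaluated on the same sample reveal $\varphi_n^2$ and $\varphi_ny_n$, and thus restore the least squares rate. The randomness of $\varphi_n^2$ is also essential. If it is a known constant, a single tapered step (3.1) achieves the least squares error.

As in [1], the assumptions are placed on the gradient noise. The residual $\xi_n/\varphi_n$ in (H1) depends on the regressor. Some dependence is unavoidable, because nonconstant i.i.d. regressors independent of a nonzero residual give $\xi_n$ a white component.

Theorem 4.9(a) is a statement about growing order. For a fixed finite order and $n\to\infty$, no separation between least squares and the best gradient algorithm is claimed. Also, Algorithms III and IV use windows of growing length, and no attempt has been made to minimize their storage.

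### 5.2 Several taps

The lower bound for general gradient algorithms extends to examples of any dimension $r$. Take regressors $\varphi_nv_n$, where $v_n\in\mathbb R^r$ has first coordinate 1 and independent random signs elsewhere. Keep $y_n$ as in (H1). The covariance matrix is $RI$, and the Wiener vector is $(\theta,0,\dots,0)'$. The gradient at $x$ is
$$v_n\{\xi_n-A_n(v_n'x-\theta)\}.$$
A scalar algorithm can simulate this by including the signs in its seed. Theorem 4.8(a) therefore applies to the first coordinate. The sharp constant for $r>1$ is not determined here.

### 5.3 Nonlinear root finding

The proof of Proposition 4.3(ii) uses only (T1)–(T3) and the bounds $A_-\le A_n\le A_+$. It therefore applies to scalar observations $g_n=\xi_n-F(\theta_n)$ with $F(\theta)=0$ and $A_-\le F(x)/(x-\theta)\le A_+$ for $x\neq\theta$. By (4.4), the noise may be any centered second-order stationary sequence whose spectral measure is carried by $\Lambda(\omega_0)$, such as a sum of sinusoids with independent uniform phases. The bound of Theorem 4.8(b) holds in this setting as well.
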